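# Parent-Sets and Cliques of the Most Probable Bayesian Belief Network

Claude

*Autonomous unpublished manuscript*

## Abstract

For a database of $N$ cases, the minimum description length (MDL) measure selects parent-sets of at most $\log N$ variables, whereas the Bayesian measure of Cooper and Herskovits is known to select parent-sets of $N/2$ variables. This paper investigates how far such parent-sets can be stacked on top of each other. It is shown that a single parent-set can have $N-1$ members, and no more, but that a clique has only $O(\sqrt{N\log N})$ members. The least number of cases for which the complete network on $n$ variables is selected turns out to be $\Theta(n^2)$, while for the MDL measure it is exponential. The matching construction uses one many-valued variable. With binary variables only, $O(n^2\log n)$ cases suffice.

**Keywords:** Bayesian belief networks, learning, Bayesian measure, K2, parent-sets, cliques.

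## 1 Introduction

A common way to learn a Bayesian belief network is to search for a network structure that scores highest under a quality measure. Two classical choices are the Bayesian measure, [Cooper and Herskovits, 1992], and the MDL measure. They agree in the large-sample limit, but on a finite database they can select very different structures. It is therefore of interest which structures a given number of cases can support.

For the MDL measure this is well understood. With $N\ge10$ cases, an optimal structure has no parent-set of $\log N$ or more variables, [Bouckaert, 1994], and this bound has since been sharpened, [Tian, 2000; de Campos and Ji, 2011; de Campos et al., 2018]. So a complete structure on $n$ variables needs exponentially many cases. For the Bayesian measure, Bouckaert described databases in which one variable receives $N/2$ parents. Later work on Bayesian measures has concentrated on the BDeu measure, giving upper bounds on the quality of a parent-set, [Correia et al., 2020], and showing that superfluous parents may be rewarded, [Suzuki, 2017]. These results concern one variable at a time.

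In Bouckaert's example only one variable has many parents. Can all variables behave like that one at once, so that the most probable network is complete? Since a linear number of cases supports each parent-set separately, one might expect a linear number to support them all. We show that the answer is quadratic. As far as we know, no bound on the cliques selected by the Bayesian measure was available beyond the bound on parent-sets.

Section 2 fixes terms and notation. In Section 3, we determine the largest parent-set and bound the cliques. Section 4 shows that a complete structure needs $(\frac14-o(1))n^2$ cases. Section 5 is devoted to a database that attains this order. We end with the gaps that remain.

## 2 Preliminaries

Let $U$ be a set of discrete variables, where $x\in U$ has $r_x\ge2$ possible values. Not every value needs to occur in the database, which consists of $N$ cases without missing values. A *network structure* is a directed acyclic graph on $U$, and $\pi_x$ is the *parent-set* of $x$. A *clique* is a set of variables any two of which are joined by an arc. A structure is *complete* if $U$ is a clique. Logarithms are to the base two, and $z_+=\max(z,0)$.

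The *cells* of a set $S\subseteq U$ are the maximal nonempty groups of cases that agree on $S$. Let $N_{Zk}$ be the number of cases of a cell $Z$ in which $x$ takes its $k$th value. The *cost* of $x$ with parent-set $S$ is

$$c(x,S)=-\log\prod_{Z}\frac{(r_x-1)!}{(|Z|+r_x-1)!}\prod_k N_{Zk}!\,,$$

where $Z$ runs over the cells of $S$. With a uniform prior on structures, the *Bayesian measure* of a structure is $-\sum_x c(x,\pi_x)$ plus a constant, [Cooper and Herskovits, 1992]. A structure is *optimal* if it has least total cost.

A convention on ties is needed, since a constant variable can be given children for free. We call a structure *reduced* if deleting any one arc strictly raises its cost, and *selected* if it is optimal and reduced. An optimal structure with the fewest arcs is selected.

## 3 Properties of the Bayesian Measure

We write $c=E+\Phi$, with an *entropy term* and a *penalty term*

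$$E(x,S)=\sum_Z\log\frac{|Z|!}{\prod_kN_{Zk}!},\qquad \Phi(x,S)=\sum_Z\log\binom{|Z|+r_x-1}{r_x-1}.$$

With $E(S)=\log\big(N!/\prod_Z|Z|!\big)$ we have the chain rule

$$E(x,S)=E(S\cup\{x\})-E(S),\qquad 0\le E(S)\le\log N!.\tag{1}$$

Let $s(y,S)$ be the number of cases that remain when, from each cell of $S$, a largest group agreeing on $y$ is removed.

**Lemma 3.1** *Let $x,y\notin S$ be distinct and let $s=s(y,S)$. Then $E(y,S)\le s\log N$ and*
$$\Phi(x,S\cup\{y\})-\Phi(x,S)\ge\log(1+s/3).$$

**Proof.** The first claim follows from $|Z|!/a!\le N^{|Z|-a}$. For the second, use $\binom{a+r-1}{r-1}=\prod_{t=1}^{r-1}(1+a/t)$. Splitting a cell into parts of sizes $a\ge b\ge1$ does not decrease the contribution of any $t$. It multiplies the contribution of $t=1$ by $1+ab/(a+b+1)\ge1+b/3$. Split off the groups other than the largest one at a time, and use $\prod(1+b/3)\ge1+\sum b/3$. ∎

In a reduced structure, every parent $y$ of $x$ splits a cell of $\pi_x\setminus\{y\}$, for otherwise the arc could be deleted at no cost. Hence

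$$s(y,S)\ge1\quad\text{for all }S\subseteq\pi_x\setminus\{y\}.\tag{2}$$

### 3.1 Parent-Sets

**Theorem 3.2** *In a reduced structure, every parent-set has at most $N-1$ members. For every $N>576$, there is a database of $N$ cases over binary variables for which every optimal structure has a parent-set with $N-1$ members.*

The first part is the counting argument of [Bondy, 1972]. The database is essentially that of [Bouckaert, 1994] without its duplicated cases.

**Proof.** By (2), adding the parents one at a time creates a new cell at each step, and there are at most $N$ cells.

For the second part, number the cases $1,\dots,N$. Let $x_t=1$ in the cases after $t$, for $1\le t<N$, and let $y$ be the parity of the case number. The cells of any set of $x_t$'s are intervals. An interval of length $u$ costs $y$ exactly $\log\big((u+1)\binom u{\lfloor u/2\rfloor}\big)$, which equals $u$ for $u=1$ and exceeds $u$ otherwise. So $\{x_1,\dots,x_{N-1}\}$ is the unique best parent-set of $y$. It remains to show that $y$ has no children in an optimal structure.

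Suppose $x_t$ has parent-set $S\cup\{y\}$. Let $S'\subseteq S$ consist of the nearest member on each side of $t$, where one exists. Then $S'$ has at most three cells, so one has length $u\ge N/3$. Splitting this cell by parity raises the penalty by at least $\log((u+3)/4)$, and further splits do not lower it. So $\Phi(x_t,S\cup\{y\})-\Phi(x_t,S')>\log(N/12)$.

Only one cell of $S'$ contains both values of $x_t$, say $a$ zeros and $b$ ones. It is also a cell of $S$. Splitting it by parity halves both counts, up to rounding. Using $2^u/(2\sqrt u)\le\binom u{\lfloor u/2\rfloor}\le2^u/\sqrt u$, the entropy term falls by

$$\log\frac{\binom{a+b}{\lfloor(a+b)/2\rfloor}}{\binom a{\lfloor a/2\rfloor}\binom b{\lfloor b/2\rfloor}}\le\log\frac{4\sqrt{ab}}{\sqrt{a+b}}\le\log(2\sqrt N).$$

For $N>576$ we have $N/12>2\sqrt N$, so $S'$ is a strictly better parent-set. ∎

### 3.2 Cliques

Parent-sets of linear size cannot be stacked into a clique of linear size.

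**Theorem 3.3** *Let $Y$ be a clique of a selected structure. Then at most $E(Y)/\log\frac43$ arcs enter $Y$ from outside. Consequently, every clique has at most $1+3.2\sqrt{N\log N}$ members.*

**Proof.** Let $y_1,\dots,y_k$ be the members of $Y$ in topological order, and let $S_i=\{y_1,\dots,y_{i-1}\}=\pi_{y_i}\cap Y$. By (2) and Lemma 3.1, adding the remaining parents of $y_i$ to $S_i$ raises the penalty by at least $|\pi_{y_i}\setminus Y|\log\frac43$. By optimality it does not raise the cost, so

$$E(y_i,S_i)\ge|\pi_{y_i}\setminus Y|\log\tfrac43 .$$

By (1), the left-hand sides sum to $E(Y)$.

For a clique of size $k$, apply this to its last $\lceil k/2\rceil$ members. We get $\lfloor k^2/4\rfloor\log\frac43\le\log N!\le N\log N$, which gives the stated bound. ∎

The theorem holds for any number of variables with any numbers of values. It does depend on the parameter prior. Under the BDeu measure with equivalent sample size $a$, two identical cases give a binary variable with $q$ parent configurations the factor $\frac12(2q+a)/(2q+2a)$, which increases with $q$. So for BDeu, two cases make a complete structure of any size optimal.

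## 4 Complete Network Structures

For complete structures, the logarithm in Theorem 3.3 can be removed, and global optimality is not needed.

**Theorem 4.1** *If a complete structure on $n$ variables is reduced for a database of $N$ cases, then $N\ge(\frac14-o(1))n^2$.*

**Proof.** Let $x_1,\dots,x_n$ be the topological order. For $i\ge j$, put

$$e_j(i)=E(x_j,\{x_1,\dots,x_i\}\setminus\{x_j\}).$$

Fix $j<i$ and let $S=\{x_1,\dots,x_{i-1}\}\setminus\{x_j\}$. By (1), deleting the arc $x_j\to x_i$ raises the entropy term of $x_i$ by exactly $e_j(i-1)-e_j(i)$. Since the structure is reduced, this exceeds the penalty saved. With $s=s(x_j,S)$, Lemma 3.1 and (2) give

$$e_j(i-1)-e_j(i)>\log(1+s/3),\qquad s\ge1,\qquad s\ge\frac{e_j(i-1)}{\log N}.\tag{3}$$

We use (3) twice. First, $s\ge1$ and $e_j(n)\ge0$ give $e_j(i-1)\ge(n-i+1)\log\frac43$. Substituting this in the last inequality of (3) gives

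$$e_j(i-1)-e_j(i)>\log\frac{n-i+1}{8\log N}.$$

Sum over all $j<i$. Since $\sum_je_j(j)=E(U)$ by (1), we obtain

$$N\log N\ge E(U)\ge\sum_{u=1}^{n-1}(n-u)\log\frac u{8\log N}.$$

If $N>n^2$, there is nothing to prove. Otherwise, the right-hand side is at least $(\frac12-o(1))n^2\log n$ and the left-hand side is at most $2N\log n$. ∎

So the theorem also applies to the output of any search heuristic that ends by deleting arcs for as long as the quality does not drop.

A familiar kind of data comes within a logarithmic factor of this bound, namely the indicator coding of one uniformly distributed attribute.

**Theorem 4.2** *Let $n\ge2$ and $q=\lceil3n\ln n\rceil$. Let the database contain, for each of $n$ binary variables, $q$ cases in which that variable alone equals 1. Then every addition of an arc lowers the cost, so every optimal structure is complete.*

**Proof.** Let $S$ be a parent-set of $x$ with $u=n-|S|\ge2$. The variable $x$ is constant on every cell except one, which has $uq$ cases, of which $q$ have $x=1$. Adding a parent splits $q$ zeros off this cell. The penalty rises by less than $\log(q+1)$. The entropy term falls by

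$$\log\frac{\binom{uq}q}{\binom{(u-1)q}q}\ge q\log\frac u{u-1}\ge\frac qn\log e\ge3\log n\ge\log(q+1).\qquad∎$$

## 5 A Database of Quadratic Size

We now show that the order of Theorem 4.1 is exact.

**Theorem 5.1** *For every $n\ge2$, there is a database of $O(n^2)$ cases over $n$ variables, all but one of them binary, for which every optimal structure is complete.*

With Theorems 3.3 and 4.1, this answers our question. The largest complete structure that at most $N$ cases can select has $\Theta(\sqrt N)$ variables. The largest clique in any selected structure has $N^{1/2+o(1)}$ variables.

It suffices to prove the theorem for $4^w+1$ variables with $w$ large. Indeed, restrict such a database to an initial segment of the topological order of an optimal structure. Any optimal structure for the restricted database can be substituted for that segment without raising the cost, so it must be complete. From now on, $n=4^w$ is the number of binary variables, so $\log n=2w$.

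### 5.1 The Construction

Let $m=20$ and $M=2^m-1$. Divide the binary variables $x_1,\dots,x_n$ into $L=\lceil n/w\rceil$ consecutive *blocks* of $w$ variables, the last possibly shorter. Let $b(i)$ be the number of the block of $x_i$. The cases are grouped into *classes*, and the value of one further variable $x_0$ names the class. We let $x_0$ have $N^2$ possible values.

A *clump* is a group of $M$ identical cases. A clump with *support* $J$ has ones at the positions in $J$, and zeros at all other positions up to the end of the block of $\max J$. Every later position is set by an independent fair coin.

Let $C$ be an absolute integer constant, fixed in Section 5.4, and let $A=Cnw$. We take $w$ large in terms of $C$. The database has four parts.

* **Part I** is one class. It has $Mn^2$ all-zero cases and, for each $j$, $Mn$ cases in which only $x_j$ is 1. It also has a clump, called $(j,k)$, with support $\{j,k,k+w\}$ whenever $b(j)<b(k)$ and $k+w\le n$.
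* **Part II.** The pairs of positions in equal or adjacent blocks form a graph of maximum degree less than $3w$. Partition its edges into $3w$ matchings, [Vizing, 1964]. For each matching, take $g=\lfloor n/(3w)\rfloor$ classes. Each class has $Mn$ all-zero cases and, for each pair of the matching, a clump with that pair as support.
* **Part III** has $A$ classes of *type* $d$ for each $d\le L$. Such a class has two clumps. The first is set by independent fair coins at all $n$ positions. The second equals the first in the blocks before $d$ and is its complement from block $d$ on.
* **Part IV** has a class of $7Cn^2$ all-zero cases and, for each $i$, a class of $7Cn$ cases in which only $x_i$ is 1.

In total there are $O(n^2)$ cases. Part I pays for the arcs between distant blocks, and Part II for the arcs between nearby variables. The coins keep clumps from being merged cheaply once they have served their arc. Part III enforces the order of the blocks, and Part IV makes $x_0$ a parent of all other variables.

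For a binary variable, a cell with $a_0$ zeros and $a_1$ ones has entropy term $\log\binom{a_0+a_1}{a_1}$ and penalty $\log(a_0+a_1+1)$. Three elementary facts follow.

* **(B1)** The entropy term of a union of disjoint groups is at least the sum of their entropy terms. Adding cases lowers neither term. A group with at least $M$ zeros and $M$ ones has entropy term at least $M$.
* **(B2)** Adding a one raises the entropy term by $\log\frac{a_0+a_1+1}{a_1+1}$.
* **(B3)** Adding a zero and a one raises the cost by $\log\frac{(a_0+a_1+2)(a_0+a_1+3)}{(a_0+1)(a_1+1)}\ge2$.

We also use that the number $X$ of successes in $t$ independent fair trials satisfies $P(X<t/4)\le e^{-t/8}$, [Hoeffding, 1963].

Fix $i\ge1$ and write $b=b(i)$. A clump of Part I or II is *old* if its support lies in the blocks before $b$, and *young* otherwise. In an old clump, $x_i$ is set by a coin. A young clump has no coins in blocks $1,\dots,b$. Let $F_i$ be $m$ times the number of old clumps.

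For a parent-set $S$, let $h=h(S)$ be the last block that meets $S$, with $h=0$ if there is none. Put

$$\alpha=2m-\log(2M+1),\qquad\beta=\log\Big((2M+1)\binom{2M}M\Big)-2m,\qquad\lambda=2M-2m.$$

Then $\alpha>19$, $\lambda>0$ and $0\le\beta-\lambda<11$.

If $x_0\in S$, no cell meets two classes, so the costs of the four parts add up. Part IV then costs $n\log(7Cn+1)+\log(7Cn^2+1)\le3nw$, whatever $S$ is. A class of type $d$ is split by $S$ exactly when $d\le h$, and then costs $2m$. An unsplit class costs $2m+\beta$ if $d\le b$, and $2m-\alpha$ if $d>b$. So Part III costs

$$F_i'+A\big(\alpha(h-b)_++\beta(b-h)_+\big),\qquad\text{where }F'_i=A\big(2mL-\alpha(L-b)\big).\tag{4}$$

### 5.2 Full Parent-Sets

Call $R$ *full* for $x_i$ if it consists of $x_0$, all blocks before $b$, and any subset of block $b$ not containing $x_i$. In Parts I and II, the cells of a full set $R$ are as follows.

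* The *zero cell* of Part I holds the cases that are zero on the binary members of $R$. For $x_i$, it has at least $Mn^2$ zeros and at most $2Mn$ ones.
* For each $x_j\in R$ with $j\ge1$, the *leaf* of $j$ holds the $Mn$ cases in which only $x_j$ is 1, and the clumps $(j,k)$ with $x_k\notin R$. It has at most $2Mn$ cases, of which at most $M$ have $x_i=1$.
* Each class of Part II has a *zero cell*, holding its all-zero cases and the clumps whose support misses $R$. At most $M$ of these cases have $x_i=1$.
* Every other clump is a cell by itself. In Part I it is identified by its first two ones on $R$, and in Part II by its class and its first one on $R$. This includes all old clumps.

We call zero cells and leaves *big*, and young clumps of the last kind *young cells*. A young cell $(j,k)$ of Part I has $b(k)\in\{b-1,b\}$. A young cell of Part II meets $R$ with its support, and does so only in blocks $b-1$ and $b$.

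**Lemma 5.2** *There is an absolute constant $C_1$ such that, for every full $R$ and $h=h(R)$,*
$$c(x_i,R)\le F_i+F_i'+A\beta(b-h)+C_1nw.$$

**Proof.** The old clumps cost $F_i$. There are at most $4wn$ young cells, each of cost $m$. There are at most $2n+1$ big cells, each of size at most $3Mn^2$, and together they hold at most $4Mn$ ones. So they cost $O(nw)$. Add (4) and the cost of Part IV. ∎

The main step is that no parents can be deleted profitably from a full set.

**Lemma 5.3** *With probability $1-o(1)$, the following holds for every $i$, every full $R$ and every $S$ with $x_0\in S\subsetneq R$. The cost of $x_i$ on Parts I and II is strictly greater with $S$ than with $R$.*

**Proof.** All terms in this proof refer to $x_i$ and to Parts I and II. Let $T=R\setminus S$ and $\tau=|T|$. Let $\nu$ be the number of members of $T$ in blocks $b-1$ and $b$.

*The penalty saved.* We call the following cells of $R$ *anchors*:

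* the zero cells;
* the leaves of members of $S$;
* the young cells $(j,k)$ of Part I with $x_j,x_k\in S$;
* the young cells of Part II whose support meets $S$.

Distinct anchors lie in distinct cells of $S$, since they are still told apart by their classes and first ones. The cells of $R$ that are neither anchors nor old clumps are $\tau$ leaves and at most $2w\tau+2n\nu$ young cells. A leaf has penalty at most $\log(2Mn+1)\le2mw$.

Let $\mu$ be the number of old clumps minus the number of cells of $S$ that contain an old clump but no anchor. Then

$$\Phi(x_i,R)-\Phi(x_i,S)\le4mw\tau+2mn\nu+m\mu.\tag{5}$$

*Tests.* In each cell of $S$, pair off the old clumps. If one is left over and the cell has an anchor, pair it with the anchor. This gives $t\ge\mu/2$ pairs, called *tests*. A test of two clumps *succeeds* if they differ in $x_i$. A test with a big anchor succeeds if its old clump has $x_i=1$. The tests are formed without looking at the coins of $x_i$. So, given the other columns, they succeed independently with probability $\frac12$. Let $X$ be the number of successes.

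*The entropy added.* We assemble the cells of $S$ in steps. First merge the big cells of $R$ as $S$ prescribes. By (B1), the entropy term is now at least $E(x_i,R)$, since the other cells of $R$ have entropy term zero.

1. Let $x_k\in T$ lie in block $b-1$ or $b$. In $g$ classes of Part II, there is a clump with support $\{k,i\}$. It is a young cell of $R$ and not an anchor. Under $S$ it joins the zero cell of its class, which so far has no ones. By (B2), adding it gives at least $M\log n$. Different $k$ use different classes, so the total is at least $2wMg\nu\ge Mn\nu/2$.

2. This step is taken only if $\nu=0$ and $\tau\le n^{0.99}$. For each $x_j\in T$, the clump $(j,i-w)$ exists, has $x_i=1$ and is not an anchor. Under $S$ it joins the leaf of $i-w$. That cell has at least $Mn$ zeros, and at most $M(\tau+1)$ ones after all these clumps are added. By (B2), each added case gives at least $\log\frac n{\tau+1}\ge w/100$. The total is at least $Mw\tau/100$.

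3. Add the old clumps of the successful tests with big anchors. Zeros still outnumber ones in these cells afterwards, so each clump gives at least $M$ by (B2).

4. Each other successful test consists of cases not used so far, and gives at least $M$ by (B1).

Adding the remaining cases does not lower the entropy term. Let $\chi=1$ if step 2 was taken, and $\chi=0$ otherwise. With (5), we get

$$c(x_i,S)-c(x_i,R)\ge(MX-m\mu)-4mw\tau+\Big(\frac M2-2m\Big)n\nu+\chi\frac{Mw\tau}{100}.\tag{6}$$

*The union bound.* Let $t_0=8\ln\big(n^4\binom n\tau\big)$, so that $t_0\le56w\tau$. There are at most $n2^w\binom n\tau$ triples $(i,R,T)$ with $|T|=\tau$. So with probability at least $1-n^{-3/2}$, every triple with $t\ge t_0$ has $X\ge t/4$. Assume this. Since $\mu\le2t$,

$$MX-m\mu\ge\begin{cases}Mt/8&\text{if }t\ge t_0,\\-112\,mw\tau&\text{if }t<t_0.\end{cases}$$

*Small $T$.* Let $\tau\le n^{0.99}$. The first two terms of (6) sum to at least $-116mw\tau$. If $\nu=0$, the last term outweighs this, because $M/100>116m$. If $\nu\ge1$, the third term does, because $w\tau=o(n)$.

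*Large $T$.* Let $\tau>n^{0.99}$. At least $\tau-3w$ members $x_j$ of $T$ lie before block $b-2$. Fix $k$ in block $b-2$. The clumps $(j,k)$ for these $j$ are old, and on $S$ they can differ only in block $b$. So they occupy at most $2^w=\sqrt n$ cells of $S$. Summing over the $w$ choices of $k$,

$$\mu\ge w(\tau-3w-\sqrt n)\ge w\tau/2,$$

and hence $t\ge w\tau/4$. On the other hand,

$$t_0\le32\ln n+8\tau\ln(en^{0.01})=(0.16\ln2+o(1))\,w\tau<w\tau/4 .$$

So $MX-m\mu\ge Mw\tau/32>4mw\tau$, and (6) is positive. ∎

### 5.3 Arbitrary Parent-Sets

For the remaining parent-sets, a coarser estimate is enough.

**Lemma 5.4** *There is an absolute constant $C_2$ such that, with probability $1-o(1)$, for every $i\ge1$ and every parent-set $S$ of $x_i$,*
$$c(x_i,S)\ge F_i+F_i'+A\big(\alpha(h-b)_++\lambda(b-h)_+\big)-C_2n.$$
*If $x_0\notin S$, the right-hand side may be increased by $14A$.*

**Proof.** Call the following groups *units*:

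* the old clumps;
* the individual clumps of the classes of type $d\le h$;
* the whole classes of type $d>\max(h,b)$.

Each unit lies in one cell of $S$, and its value of $x_i$ is decided by a fair coin independent of the other columns. A coin decides at most two units, and two such units lie in different cells. If each unit were a cell by itself, the units would cost

$$F_i+A\big(2mh+(2m-\alpha)(L-\max(h,b))\big).\tag{7}$$

Consider the units alone, divided into cells by $S$. Let $\mu$ be the number of units minus the number of cells they occupy. Their penalty is at least (7) minus $(m+1)\mu$.

Pair off the units within each cell, which gives at least $\mu/2$ pairs. Each pair shares a coin with at most two others, so we can choose $t\ge\mu/6$ pairs with no coin in common. These disagree in $x_i$ independently with probability $\frac12$. By (B1), each disagreeing pair adds at least $M$ to the entropy term.

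Let $t_1=8\ln(n^22^n)$. There are $n2^n$ choices of $(i,S)$. So with probability at least $1-1/n$, at least $t/4$ pairs disagree whenever $t\ge t_1$. In that case, the entropy term is at least $M\mu/24\ge(m+1)\mu$. If $t<t_1$, then $(m+1)\mu\le6(m+1)t_1\le C_2n$. Either way, the units cost at least (7) minus $C_2n$.

Next add the classes of type $d$ with $h<d\le b$. Each puts $M$ zeros and $M$ ones into one cell, and so adds at least $2M=2m+\lambda$ by (B3). Together with (7), this gives the stated bound.

If $x_0\notin S$, the $7Cn$ cases of Part IV with $x_i=1$ share a cell with its $7Cn^2$ all-zero cases. By (B1) and (B2), they add at least $7Cn\log n=14A$. The remaining cases do not lower the cost. ∎

### 5.4 Proof of Theorem 5.1

The constants $C_1$ and $C_2$ do not depend on $C$. Take $C\ge\max(C_1,C_2)$, and fix a database for which Lemmas 5.3 and 5.4 both hold.

*The variable $x_0$.* With $r=N^2$,

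$$c(x_0,S)=\sum_Z\log\frac{(|Z|+r-1)!}{(r-1)!}-\sum_{Z,k}\log N_{Zk}!\,.$$

For every $S$, the first sum lies between $N\log r$ and $N\log r+\log e$. A nonempty $S$ splits the classes of type 1, so it lowers the second sum by at least $\log\binom{2M}M>\log e$. So the empty set is the unique best parent-set of $x_0$.

*The binary variables.* A single variable may well profit from a parent in a later block, so acyclicity has to be used. We do this through the cluster inequalities of [Jaakkola et al., 2010]. In any structure and for each $d\le L$, some variable in the blocks from $d$ on has no parent in those blocks. Hence

$$\sum_{i=1}^n\big(b(i)-h(\pi_{x_i})\big)_+\ge L.\tag{8}$$

Define the adjusted cost $\hat c(x_i,S)=c(x_i,S)-A\lambda\,(b(i)-h(S))_+$.

Let $G$ be any structure, and fix a topological order of it. Let $R_i$ consist of $x_0$, the blocks before $b(i)$, and the variables of block $b(i)$ that precede $x_i$ in this order. The sets $R_i$ are full. With no parents for $x_0$, they define a complete structure $G'$, for which (8) holds with equality. We claim that

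$$\hat c(x_i,\pi_{x_i})>\hat c(x_i,R_i)\quad\text{whenever }\pi_{x_i}\ne R_i .$$

First suppose that $x_0\notin\pi_{x_i}$ or $h(\pi_{x_i})>b(i)$. Since $\alpha>19$, Lemma 5.4 gives

$$\hat c(x_i,\pi_{x_i})\ge F_i+F_i'+14A-C_2n\ge F_i+F'_i+13A.$$

Since $b(i)-h(R_i)\in\{0,1\}$ and $\beta-\lambda<11$, Lemma 5.2 gives $\hat c(x_i,R_i)<F_i+F_i'+12A$.

Otherwise $x_0\in\pi_{x_i}\subsetneq R_i$. Parts I and II cost strictly more with $\pi_{x_i}$ by Lemma 5.3, and Part IV costs the same. By (4), the adjusted cost of Part III is $F_i'+A(\beta-\lambda)(b(i)-h)$, which does not decrease when parents are deleted. This proves the claim.

Summing over $i$, and using (8) and $\lambda>0$, we find that $G$ costs strictly more than $G'$ unless $G=G'$. So every optimal structure is complete. ∎

## 6 Conclusion

We have determined how dense the structures selected by the Bayesian measure can be. With $N$ cases, the largest parent-set has $N-1$ members once $N>576$, while the largest complete structure has $\Theta(\sqrt N)$ variables. For the MDL measure, both quantities are at most logarithmic. The square root arises because the variables of a clique share a single entropy budget of $\log N!$ bits, from which the penalties of all their arcs must be paid. This restriction cannot be seen by examining one parent-set at a time.

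These are worst-case results, and the constant in Theorem 5.1 is very large. Two gaps remain. First, our quadratic database uses one variable with many values, most of them unobserved. When all variables are binary, we have only placed the number of cases between $(\frac14-o(1))n^2$ and $O(n^2\log n)$. Second, for cliques inside larger structures, our upper and lower bounds differ by a factor of order $\sqrt{\log N}$.
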